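# TRUE AND FALSE LIMITS OF THE SIMULATED ANNEALING PROCESS WITH A CONTROLLED STEP WIDTH

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Sharp cooling conditions for simulated annealing are classical for finite state spaces (Hajek [9]) and for diffusions (Holley, Kusuoka and Stroock [10]). For the Metropolis algorithm on a continuous space, the convergence theorems of [2], [6], [7] and [8] concern generating distributions prescribed in advance. Haario and Saksman [8] note that implementations let the width $\sigma$ of the step shrink with the temperature. They show that normal and uniform steps both mix in about $\sigma^{-2}$ iterations, and arrive at the sufficient condition $T_k\sigma^2\log(k+2)\ge C$.

In practice the width is often adjusted to the observed acceptance frequency [3]. At a fixed temperature such feedback can cause a bias [11], [12], which under suitable conditions disappears when the gain of the feedback tends to zero [12], [17].

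Here we determine what feedback does to the limit of the annealing process. We consider a $C^2$ energy with nondegenerate critical points on a torus, and regular schedules that are at least logarithmically slow (Definition 1.1). There are two main results.

First, let the steps be normal, and let their width be tuned to a given acceptance rate with a gain that is $o(T_k)$ but not exponentially small in $1/T_k$. Then the process minimizes an explicit *effective energy*, and we find its critical cooling constant (Theorem 3.1). For an open set of energies the weak limit under all sufficiently slow schedules is a local minimum whose energy is almost the maximum of the function (Corollary 3.2). A false limit also occurs with the usual gains $k^{-g}$, $0<g<1$, for suitable energies and logarithmic schedules (Theorem 3.6).

Second, the failure is special to the normal tail. With uniform steps, or with step density proportional to $e^{-|\xi|^p/p}$, $p\ge1$, $p\ne2$, the same tuning finds the global minimum under slow cooling. For uniform steps every rule whatsoever that keeps $T_k\ll\sigma_k\ll1$ has the classical critical depth. We also obtain the critical constant for normal steps with $\sigma_k^2\sim\kappa T_k$ (Theorem 3.3). The influence of the shape of the step on annealing has been studied numerically in [13].

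The forest formulas used below are those of Freidlin and Wentzell [5]. Their role in annealing is well known for finite chains with rare transitions [15], [16]. The main work is to derive the transition costs for a process that is not reversible, and in general not Markovian. Constant gains, widths $O(T_k)$ and exactly critical cooling are not treated.

## 1. Annealing with a controlled width

The state space is $\mathscr S=\mathbf R^n/\mathbf Z^n$ with the flat distance $|x-y|$. The energy $f$ is of class $C^2$, its critical points are nondegenerate, and $\min f=0$. We write $\Delta f=\max f$ and $M_f=\{f=0\}$. The local minima are $x_1,\dots,x_r$, and $f_i=f(x_i)$.

The step $\xi\in\mathbf R^n$ has density proportional to $e^{-|\xi|^p/p}$, where $1\le p<\infty$, or is uniform on $[-1,1]^n$. The latter case is labelled $p=\infty$. Thus $p=2$ gives the standard normal distribution.

**Definition 1.1.** A positive sequence $(u_k)$ is *regular* if $u_{k'}/u_k\to1$ whenever $k\to\infty$ and $k'/k\to1$. A *schedule* is a regular sequence $T_k\le1$ with
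$$T_k\to0,\qquad \liminf_{k\to\infty}T_k\log k>0 .$$
A *controlled annealing process* is a sequence $(X_k,\sigma_k)\in\mathscr S\times\,]0,1]$, adapted to some filtration, which moves as follows. The point $Y_k=X_k+\sigma_k\xi_k$ is proposed, where $\xi_k$ is a copy of $\xi$ independent of the past. With probability
$$\min\{1,e^{-(f(Y_k)-f(X_k))/T_k}\}$$
it is accepted and $X_{k+1}=Y_k$. Otherwise $X_{k+1}=X_k$.

The initial state is arbitrary. We denote by $\mu_k$ the law of $X_k$ and by $I_k$ the indicator of acceptance.

**Definition 1.2.** Let $0<\alpha<1$ and let $(\gamma_k)$ be regular. The process is *tuned* to the rate $\alpha$ if $\sigma_{k+1}$ is the point of $[T_{k+1},1]$ nearest to
$$\sigma_k\exp\bigl(\gamma_k(I_k-\alpha)\bigr).\tag{1.1}$$

This is the adaptive scaling rule of [1], [17]. One may replace $I_k$ by the acceptance probability, since only its boundedness and its conditional mean will be used. We shall assume either
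$$\gamma_k/T_k\to0\quad\text{and}\quad T_k\log\gamma_k\to0,\tag{1.2}$$
or
$$\gamma_k=k^{-g},\quad 0<g<1,\quad\text{and}\quad T_k\log k\to c<\infty.\tag{1.2$'$}$$
The choice $\gamma_k=T_k^2$ satisfies (1.2) for every schedule.

Consider the Metropolis chain on $\mathbf R^n$ with energy $\frac12\langle\nabla^2f(x_i)z,z\rangle$, temperature $1$ and step $\sqrt s\,\xi$. In equilibrium and given $\xi$, the proposed change of energy is normal with variance $s\langle\nabla^2f(x_i)\xi,\xi\rangle$, and its mean is half of this variance. The acceptance rate is therefore
$$a_i(s)=2\,\mathbf E\,\Phi\Bigl(-\tfrac12\sqrt{s\langle\nabla^2f(x_i)\xi,\xi\rangle}\Bigr),\tag{1.3}$$
where $\Phi$ is the standard normal distribution function. The function $a_i$ decreases strictly from $1$ to $0$. We define $\kappa_i$ by $a_i(\kappa_i)=\alpha$.

**Definition 1.3.** Let $0\le\kappa<\infty$. A *route* is a finite succession of links of two kinds. A *walk* follows a straight segment. Its *cost* is the total ascent of $f$ along the segment, and its *height* is the maximum of $f$ there. A *jump* from $x$ to $y$, allowed only if $\kappa>0$, has cost and height
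$$\bigl(f(y)-f(x)\bigr)^++\frac{|x-y|^2}{2\kappa}\qquad\text{and}\qquad\max\{f(x),f(y)\}+\frac{|x-y|^2}{2\kappa}.$$
Over the routes from $x$ to $y$, let $V_\kappa(x,y)$ be the infimum of the total cost and $H_\kappa(x,y)$ the infimum of the greatest height. Put
$$d(\kappa)=\max_{j}\ \min_{x\in M_f}\bigl(H_\kappa(x_j,x)-f_j\bigr).$$

The number $d(0)$ is the classical critical depth. The function $V_\kappa$ is Lipschitz and obeys the triangle inequality. For $0<\kappa\le\kappa'$ we have $(\kappa/\kappa')V_\kappa\le V_{\kappa'}\le V_\kappa\le V_0$. Moreover
$$f(x)+V_\kappa(x,y)=f(y)+V_\kappa(y,x)\ge H_\kappa(x,y).\tag{1.4}$$

A route leaving a small ball of radius $\rho$ about $x_i$ either meets the annulus with radii $\rho/2$ and $\rho$ or jumps across it. Hence
$$\inf\{V_\kappa(x_i,y)\mid |y-x_i|\ge\rho\}>0.\tag{1.5}$$
Finally, for every $x$ there is an $i$ with $V_0(x,x_i)=0$. Indeed, a point that minimizes $f$ on the compact set $\{V_0(x,\cdot)=0\}$ admits no descending segment, so it is a local minimum.

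**Definition 1.4.** Let $V(i,j)>0$ be given for $i\ne j$, and let $\emptyset\ne A\subset\{1,\dots,r\}$. An *$A$-forest* assigns to each $i\notin A$ one arrow $i\to j$, so that no cycle is formed. Let $w(A)$ be the least sum of $V$ over the arrows of an $A$-forest. The *effective energy* of $x_i$ is $W_i=w(\{i\})$, and $M$ is the set of indices at which it is minimal. We write
$$h(A)=\max_{j\notin A}\bigl(w(A)-w(A\cup\{j\})\bigr),\qquad c(V)=h(M),$$
an empty maximum being $0$.

When a single value of $\kappa$ is used, the effective energy is $f$ up to a constant.

**Lemma 1.5.** *The matrices $V_\kappa(x_i,x_j)$ and $H_\kappa(x_i,x_j)-f_i$ have the same function $w$. For both, $M=\{i\mid f_i=0\}$ and $c(V)=d(\kappa)$.*

*Proof.* By (1.4), $E_{ij}=f_i+V_\kappa(x_i,x_j)$ is symmetric and at least $H_{ij}=H_\kappa(x_i,x_j)$. Take a route from $x_i$ to $x_j$ of height at most $H_{ij}+\varepsilon$, and cut its walks into pieces of cost at most $\varepsilon$. To each endpoint $z$ of a link assign a minimum $x_l$ with $V_0(z,x_l)=0$, assigning $x_i$ and $x_j$ to themselves. If a link from $z$ to $z'$ has the assigned minima $x_l$ and $x_{l'}$, then (1.4) gives
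$$E_{ll'}\le f(z)+(\text{cost of the link})\le H_{ij}+2\varepsilon .$$
Thus the graphs $\{E\le u\}$ and $\{H\le u\}$ on $\{1,\dots,r\}$ have the same components for every $u$.

Let $N_A(u)$ be the number of components that miss $A$. The greedy construction of a minimal spanning forest gives, for both matrices,
$$w(A)=\int_0^\infty N_A(u)\,du-\sum_{i\notin A}f_i .$$
Hence $W_i-f_i$ is constant, and $w(M)-w(M\cup\{j\})=\min_{i\in M}H_{ji}-f_j$. ∎

## 2. The behaviour of the sequence $(\sigma_k)_{k=1}^\infty$

In this section we show that for the tuned process the ratio
$$s_k=\sigma_k^2/T_k$$
moves towards the number $\kappa_i$ of the minimum currently occupied. We write $B_i$ for the ball about $x_i$ with a small radius $\delta$.

A *window* is an interval of times containing $k$, whose length is $o(k)$ and at most $e^{C/T_k}$ for some constant $C$. Let $T$ be the largest temperature in it and $\gamma=\gamma_k$. By regularity, all temperatures in the window are $(1+o(1))T$ and all gains are $(1+o(1))\gamma$, as $k\to\infty$. Under (1.2) or (1.2′) a window may have length $T^{-3}/\gamma$.

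An event is *negligible* if its probability is $O(e^{-K/T})$ for every $K$. A union of uniformly negligible events, one for each time in a window, is negligible. Estimates that start from a given time hold conditionally on the past, uniformly, and so also from stopping times. In the proofs of Sections 2 and 4, $c$ and $C$ denote positive constants unless stated otherwise.

The first lemma replaces reversibility. It holds regardless of how the width was chosen.

**Lemma 2.1.** *Let $0<\theta<1$ and $v=e^{\theta f/T}$. Let $P$ describe one step with width $\sigma\le1$ and temperature at most $T$. Then $Pv\le2v$. Moreover $Pv(x)\le v(x)$ in each of the following cases:*

(i) *$\sigma\le\varepsilon_0|\nabla f(x)|$ and $T\le\varepsilon_0|\nabla f(x)|^2$, where $\varepsilon_0>0$ depends only on $\theta$, $f$ and $p$;*

(ii) *$f(x)$ lies in a fixed compact interval without critical values, and $T$ is small enough.*

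*Proof.* Put $D=(f(x+\sigma\xi)-f(x))/T$ and $\psi(u)=\min\{1,e^{-u}\}(e^{\theta u}-1)$. A lower temperature only suppresses upward moves, so $Pv(x)/v(x)-1\le\mathbf E\psi(D)$. We have $\psi\le1$ and $|\psi'|\le1$, the total variation of $\psi$ is at most $3$, and
$$\psi(u)+\psi(-u)=-(1-e^{-\theta|u|})(1-e^{-(1-\theta)|u|}).\tag{2.1}$$

Let $G=|\nabla f(x)|$, $\omega=\nabla f(x)/G$ and $a=\sigma G/T$. Then $D=a\bigl(\langle\omega,\xi\rangle+O(\sigma|\xi|^2/G)\bigr)$. By (2.1) and the symmetry of $\xi$,
$$\mathbf E\psi(a\langle\omega,\xi\rangle)\le-c\min\{1,a^2\}.$$
The Lipschitz bound shows that this expectation differs from $\mathbf E\psi(D)$ by at most $Ca\sigma/G=Ca^2T/G^2$. The bound on the variation shows that the difference is also at most
$$3\sup_u\mathbf P\{|\langle\omega,\xi\rangle-u|\le C\sigma|\xi|^2/G\}\le C\sigma/G .$$
For the last inequality, sum over the shells $m-1\le|\xi|<m$, on which the density is at most $Ce^{-cm}$. This proves (i).

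In case (ii) the gradient is bounded below, so (i) covers all $\sigma\le\sigma_0$ for some $\sigma_0>0$. For $\sigma\ge\sigma_0$ the proposal has a bounded density, and hence $\mathbf E\psi(D)^+\to0$ uniformly as $T\to0$. On the other hand $D\le-c/T$ with probability at least $c$. ∎

**Lemma 2.2.** *Fix $\Lambda>1$ and a small $\varepsilon>0$. Consider $t$ consecutive steps in a window, $1/T\le t\le T^{-2}$, under a rule that keeps $1/\Lambda\le s_j\le\Lambda$. There are $R,c>0$ such that the following holds for small $T$, outside an event of probability $Ce^{-ct}$.*

(a) *All but $\varepsilon t$ of the positions are within $R\sqrt T$ of a local minimum.*

(b) *If the rule keeps $s_j=s+o(1)$, then the average of the $I_j$ is within $4\varepsilon$ of the convex hull of $\{a_i(s)\mid B_i\text{ is visited}\}$.*

*Proof.* (a) Let $Z_j=(f(X_{j+1})-f(X_j))/T$. The conditional mean of $\exp(Z_j^+/2)$ is at most $2$. Outside an event of probability $(2e^{-2})^t$ we therefore have $\sum Z_j^+\le4t$, and hence
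$$\sum Z_j^-\le(4+\Delta f)t.\tag{2.2}$$

If $|\nabla f(X_j)|\ge R'\sqrt T$ and $R'$ is large, then $Z_j\le-c_0R'$ with conditional probability at least $c_0$, where $c_0$ does not depend on $R'$. Suppose that there are $\varepsilon t/2$ such times. By Azuma's inequality, $\sum Z_j^-\ge c_0^2R'\varepsilon t/4$ outside an event of probability $e^{-ct}$. For large $R'$ this contradicts (2.2). All other positions are within $R\sqrt T$ of a critical point, with $R=CR'$.

It remains to consider a critical point $z$ that is not a minimum. Take $b>0$ so that $[f(z)-b,f(z)[$ contains no critical value. Where $f(z)-b\le f\le f(z)-KT$ we have $|\nabla f|^2\ge cKT$. Choose $K$ so large that Lemma 2.1(i) applies there with $\theta=1/2$, and that $f>f(z)-KT$ within $R\sqrt T$ of $z$.

From this neighbourhood of $z$ the process reaches $\{f\le f(z)-(K+2)T\}$ in a bounded number of steps with probability at least $c$. The mean of
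$$\min\{1,e^{(f-f(z)+KT)/(2T)}\}$$
grows by at most $e^{K/2-b/(2T)}$ per step. So the probability of a subsequent return within $t$ steps is at most $e^{-1}+o(1)$. The number of visits to the neighbourhood thus has a geometric tail, and (a) follows.

(b) The chain used to define (1.3) converges to equilibrium in total variation from every starting point $z$, being an irreducible aperiodic Metropolis chain [14]. Its law after $m$ steps consists of an atom at $z$ and a density. The mass of the atom and the density, in $L^1$, depend continuously on $(z,s)$. The distance to equilibrium is therefore continuous in $(z,s)$ and decreasing in $m$. By Dini's theorem the convergence is uniform for $|z|\le R$ and $s$ in a compact subset of $]0,\infty[$.

Fix a large $m$. If $|X_j-x_i|\le R\sqrt T$, the next $m$ steps of $(X-x_i)/\sqrt T$ can be coupled with that chain so that all acceptance decisions agree with probability $1-o(1)$. The conditional mean of $\bar I_j=(I_j+\dots+I_{j+m-1})/m$ is then within $\varepsilon$ of $a_i(s)$.

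Apply Azuma's inequality in each residue class of $j$ modulo $m$. Outside an event of probability $Ce^{-ct}$, the average of the $\bar I_j$ is within $\varepsilon$ of the average of their conditional means. It differs from the average of the $I_j$ by $O(m/t)$. Together with (a), this gives (b). ∎

**Theorem 2.3.** *Let the process be tuned, with (1.2) or (1.2′). There is $\Lambda$, with all $\kappa_i$ in $[2/\Lambda,\Lambda/2]$, such that the following holds for every small $\delta>0$.*

(i) *The event $s_k\notin[1/\Lambda,\Lambda]$ is negligible.*

(ii) *Suppose that $s\in[1/\Lambda,\Lambda]$ at the start of a window. Outside a negligible event, $s$ stays in $[1/(2\Lambda),2\Lambda]$ and has the following property. Let $[j,j']$ be a subinterval, and let $J\neq\emptyset$ contain the indices of all balls $B_i$ visited during it. Let $\Sigma$ be the convex hull of $\{\kappa_i\mid i\in J\}$. Then*
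$$\operatorname{dist}(s_{j'},\Sigma)\le\operatorname{dist}(s_j,\Sigma)+\delta,$$
*and $\operatorname{dist}(s_{j'},\Sigma)\le\delta$ if $j'-j\ge C(\delta)/\gamma$.*

*Proof.* We use blocks of $t=\lfloor\min\{T^{-2},(\gamma T)^{-1/2}\}\rfloor$ steps. Then $tT\to\infty$ and $\gamma t\to0$. In particular $s$ changes by a factor $1+o(1)$ during a block.

We first prove (ii), for any large $\Lambda$. Choose $\varepsilon$ so that $|a_i(s)-\alpha|\ge5\varepsilon$ whenever $|s-\kappa_i|\ge\delta/2$. Outside a negligible event, the conclusions of Lemma 2.2 hold for all blocks in the window that begin with $s\in[1/(2\Lambda),2\Lambda]$. If such a block lies in $[j,j']$ and begins with $s\ge\max\Sigma+\delta/2$, then $\log\sigma$ falls by at least $\varepsilon\gamma t/2$ during it. If it begins with $s\le\min\Sigma-\delta/2$, then $\log\sigma$ rises by at least that much. Since the logarithm of the temperature varies by $o(1)$ in the window, (ii) follows.

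For (i) we estimate the mean drift in a block with very small or very large $s$, using the notation of the two preceding proofs.

Let $s$ be small. The function $\chi(u)=u\min\{1,e^{-u}\}$ is Lipschitz, and $\chi(u)+\chi(-u)=-|u|(1-e^{-|u|})$. Since $D=a\langle\omega,\xi\rangle+O(s|\xi|^2)$, the conditional mean of $Z_j$ is at most $Cs-c\min\{1,a^2\}$. The probability of rejection is at most $C(\min\{1,a\}+s)$. Now $\sum Z_j\ge-\Delta f/T$. By the Schwarz inequality, the mean frequency of rejections in the block is at most $C(s+1/(tT))^{1/2}$.

Let $s$ be large. Since $\mathbf EZ_j^+\le1$, we have $\mathbf E\sum Z_j^-\le2t$. For any $K$, the mean frequency of acceptances is therefore at most
$$2/K+e^{-K}+\sup\mathbf P\{|D|\le K\}.$$
The last term tends to zero as $s\to\infty$, uniformly in $x$ and $\sigma\le1$. To see this, consider any sequence of the functions
$$\xi\mapsto\frac{f(x+\sigma\xi)-f(x)}{\sigma|\nabla f(x)|+\sigma^2}.$$
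A subsequence converges locally uniformly, either to a nonzero polynomial or to a function with isolated critical points. The zero set of the limit is null, while $|D|\le K$ forces the displayed function to be $O(K/s)$.

Thus, for large $\Lambda$, a block that starts outside $[1/\Lambda,\Lambda]$ moves $\log\sigma$ in the restoring direction by at least $c\gamma t$ in the mean. We always have $|\log s|\le2\log(1/T)$. The mean entrance time of $s$ into $[1/\Lambda,\Lambda]$ is consequently at most $C\gamma^{-1}\log(1/T)$, from any state. By repeated use of Markov's inequality, failure to enter within $T^{-3}/\gamma$ steps is negligible. Start at time $k-2T^{-3}/\gamma$, and after the entrance apply (ii) with $J=\{1,\dots,r\}$. This proves (i). ∎

## 3. The weak convergence of the controlled process

We can now state the main results. In the first theorem, each minimum is left with its own width. This destroys the symmetry (1.4).

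**Theorem 3.1.** *Let $f$ and the schedule be as in Section 1. Let the steps be normal, and let the process be tuned with a gain satisfying (1.2). Define $M$ and $c(V)$ from the matrix*
$$V(i,j)=V_{\kappa_i}(x_i,x_j).\tag{3.1}$$
*If $\liminf T_k\log k>c(V)$, then*
$$\operatorname{dist}\bigl(X_k,\{x_i\mid i\in M\}\bigr)\to0\quad\text{in probability}.\tag{3.2}$$
*In particular $\mu_k\to\delta_{x_i}$ weakly if $M=\{i\}$. If $T_k\log k\to c<c(V)$, then (3.2) fails.*

**Corollary 3.2.** *Let $n\ge1$, $0<\alpha<1$ and $\varepsilon>0$. There is a nonempty $C^2$-open set of energies $f$, each having a local minimum $x$ with $f(x)>(1-\varepsilon)\Delta f$, for which the process of Theorem 3.1 converges weakly to $\delta_x$ whenever $\liminf T_k\log k>c(V)$.*

The energies are constructed in Example 2 below. The next theorem gives conditions under which the limit is the correct one. Its limits concerning $\sigma_k$ are meant uniformly over all histories, and $T_k^{1/\infty}=1$.

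**Theorem 3.3.** *Let $f$ and the schedule be as in Section 1. Consider a controlled annealing process in one of the following cases, and define $d$ accordingly.*

(a) *The rule is arbitrary, with $\sigma_k/T_k\to\infty$ and $\sigma_k/T_k^{1/p}\to0$; or the process is tuned with (1.2) and $2<p\le\infty$. Put $d=d(0)$.*

(b) *The steps are normal and $\sigma_k^2/T_k\to\kappa\in\,]0,\infty[$. Put $d=d(\kappa)$.*

(c) *The rule is arbitrary, with $p<\infty$ and $\sigma_k/T_k^{1/p}\to\infty$; or the process is tuned with (1.2) and $1\le p<2$. Put $d=0$.*

*Then $f(X_k)\to0$ in probability if $\liminf T_k\log k>d$, and this fails if $T_k\log k\to c<d$.*

Case (c) is proved directly in Section 4. In the other cases we reduce the process to a sequence of labels of minima, whose transition costs lie between two matrices $V^-\le V^+$.

- In Theorem 3.1, $V^+$ is (3.1), and $V^-(i,j)$ is the least sum of $V^+$ along a sequence of arrows from $i$ to $j$.
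- In Theorem 3.3(a), $V^+(i,j)=V_0(x_i,x_j)$ and $V^-(i,j)=H_0(x_i,x_j)-f_i$.
- In Theorem 3.3(b), $V^\pm(i,j)=V_\kappa(x_i,x_j)$.

In each case $V^+$ and $V^-$ have the same function $w$. For Theorem 3.3 this is Lemma 1.5. For Theorem 3.1, replace each arrow of an optimal $A$-forest for $V^-$ by an optimal sequence of arrows. In the resulting graph every vertex leads to $A$, so the graph contains an $A$-forest, whose $V^+$-cost is no greater.

A state of the tuned process is *admissible* if $s\in[1/\Lambda,\Lambda]$, with $\Lambda$ from Theorem 2.3. For the other rules every state is admissible. A time $k$ is a *rest time with label $i$* if $X_k\in B_i$ and, for the tuned process, also $|s_k-\kappa_i|\le\delta$. The following estimates are proved in Section 4.

**Proposition 3.4.** *Consider one of the three cases above. For every small $\rho>0$ there is $v>0$ with the following property. Let $\varepsilon>0$, let $\delta,\eta>0$ be small enough, and put $t=e^{\eta/T}$. Start from an admissible state at a late time $k$.*

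(a) *If $X_k\in B_i$, the probability of reaching distance $\rho$ from $x_i$ within $t^2$ steps is at most $e^{-v/T}$.*

(b) *The absence of a rest time during the next $t$ steps is negligible.*

(c) *Let $k$ be a rest time with label $i$, and call the first rest time after $k+1/T_k$ its successor. For $j\ne i$, the probability $P_{ij}$ that the successor comes within $2t$ steps and has label $j$ satisfies*
$$e^{-(V^+(i,j)+\varepsilon)/T}\le P_{ij}\le e^{-(V^-(i,j)-\varepsilon)/T}.\tag{3.3}$$

The probabilities in (3.3) may depend on the whole past. The next lemma allows for this.

**Lemma 3.5.** *Let $V^-\le V^+$ be positive matrices with the same function $w$. Consider an adapted sequence in $\{1,\dots,r\}$ whose conditional transition probabilities satisfy (3.3). For small $T$ the following holds, with $C$ depending only on $r$.*

(a) *The mean time to hit $A$ is at most $e^{(h(A)+C\varepsilon)/T}$.*

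(b) *Starting in $M$, the mean time spent outside $M$ before the next visit to $M$ is at most $e^{-(b-C\varepsilon)/T}$, where $b=\min_{j\notin M}W_j-\min W>0$.*

(c) *Let $0<c<h(M)$. There are $A\supset M$ with $h(A)<c$, a nonempty $A'\subset A\setminus M$, and $c'>c$, all independent of $\varepsilon$ and $T$, with the following property. Starting in $A'$, the next visit to $A$ falls outside $A'$ with probability at most $e^{-(c'-C\varepsilon)/T}$.*

*Proof.* We first reduce to a Markov chain by a device familiar from decision processes [4]. Stop the sequence at its first visit to the target set at a positive time. Let $n_i$ be the mean number of visits to $i$ before that time, and $n_{ij}$ the mean number of transitions $i\to j$. The matrix $P_{ij}=n_{ij}/n_i$ satisfies (3.3); rows with $n_i=0$ are filled in subject to (3.3). The numbers $n_i$ solve the nonsingular linear system for the mean numbers of visits of the Markov chain $P$. Hence the mean numbers of visits and the law of the final state are those of this chain.

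Let $F(A)$ be the sum, over all $A$-forests, of the product of the $P_{ij}$ along the arrows. We use the matrix-tree theorem $F(A)=\det(I-P)|_{A^c}$ and the following formulas (cf. [5, Chapter 6, §3]):

- the invariant law of $P$ is proportional to $F(\{i\})$;
- the mean number of visits to $j\notin A$ before hitting $A$ is at most $F(A\cup\{j\})/F(A)$;
- the probability of entering $A$ at $l$ from $i\notin A$ is $F_{il}(A)/F(A)$, where $F_{il}(A)$ is the sum over the forests that lead from $i$ to $l$.

By (3.3), $F(A)$ equals $e^{-w(A)/T}$ up to a factor $e^{\pm C\varepsilon/T}$. This gives (a). It also gives (b), because the mean number of visits to $j$ between two visits to $i$ is $F(\{j\})/F(\{i\})$.

For (c), choose $A\supset M$ that minimizes $w(A)+u|A|$ for all $u<c$ close to $c$. Then $h(A)<c$, and $A$ is also a minimizer for $u=c$. Since $c<h(M)$, the set $M$ is not a minimizer for $u=c$. Thus
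$$w(M)-w(A)>c\,|A\setminus M|.\tag{3.4}$$

Consider first the chain with $P_{ij}=e^{-V^-(i,j)/T}$, $i\ne j$. Let $Q$ be the transition matrix of its successive visits to $A$, and put $u_{jl}=-\lim T\log Q_{jl}$ for $j\ne l$. Let $A'$ consist of those $j\in A$ from which $M$ cannot be reached along arrows with $u_{jl}\le c$. Every arrow from $A'$ to $A\setminus A'$ then has $u_{jl}>c$.

The Schur complement formula gives $F(M)/F(A)=\det(I-Q)|_{A\setminus M}$, which is the sum over the $M$-forests on $A$ formed with $Q$. If $A'$ were empty, one of these forests would have $u_{jl}\le c$ on all its arrows, contradicting (3.4). So $A'\ne\emptyset$.

Finally, $F(A)Q_{jl}$ is a polynomial with nonnegative coefficients in the off-diagonal entries of $P$. Hence $Q_{jl}\le e^{-(u_{jl}-C\varepsilon)/T}$ for every $P$ satisfying (3.3), and (c) follows. ∎

*Proof of Theorem 3.1 and of Theorem 3.3(a), (b).* By Lemma 1.5 it suffices to prove the assertions about (3.2), with $c(V)=h(M)$, in all three cases. Fix a small $\rho$, and then small $\varepsilon$, $\delta$ and $\eta$.

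Within a window we sample the process at a rest time and its repeated successors. If a gap exceeds $2t$, which is negligible, we repeat the last label. From then on, or once the window ends, we continue the labels by a fixed Markov chain satisfying (3.3). Lemma 3.5 applies to the sequence of labels.

Suppose that $h(M)<c''<\liminf T_k\log k$. Use a window that begins $e^{c''/T_k}$ steps before $k$ and extends $t^2$ steps beyond $k$. By Theorem 2.3(i) and Proposition 3.4(b), sampling can begin within the first $t$ steps, outside a negligible event. By Lemma 3.5(a), a label in $M$ occurs before time $k$ with probability tending to one.

Suppose that this happens, but that the last label up to time $k$ is outside $M$. Let $k-m$ be the last sampling time up to $k$ with label in $M$. It is followed by at least $m/(4t)$ labels outside $M$. By Lemma 3.5(b) and Markov's inequality, the probability of this event is at most
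$$\sum_{1\le m\le e^{c''/T_k}}\frac{4t}{m}\,e^{-(b-C\varepsilon)/T}+o(1)\longrightarrow0 .$$
So with probability tending to one there is a rest time with label $i\in M$ in $[k-2t,k]$. By Proposition 3.4(a), $|X_k-x_i|<\rho$ outside a further event of probability $3te^{-v/T}\to0$. This proves (3.2).

Now suppose that $T_k\log k\to c<h(M)$. Take $A$, $A'$ and $c'$ from Lemma 3.5(c), and let $h(A)<c''<c$. At a rest time $k$ with label in $A'$, open a window of length $e^{c''/T_k}$. By Lemma 3.5(a) and repeated use of Markov's inequality, it is negligible that the labels fail to revisit $A$ in this window. Thus, outside an event of probability
$$k^{-(c'-C\varepsilon)/c+o(1)},$$
all gaps are at most $2t$ and the next label in $A$ again belongs to $A'$. These bounds are summable in $k$.

By Proposition 3.4, a rest time with label in $A'$ occurs after any given time with positive probability. Hence there is an event of positive probability on which, from some time on, the sampling continues for ever with gaps at most $2t$ and without a label in $M$. But if $X_k\in B_i$ with $i\in M$, then by Proposition 3.4(a) no other ball is visited in the next $t^2$ steps, with probability tending to one. It follows that $\limsup\mathbf P\{X_k\in\bigcup_{i\in M}B_i\}<1$. ∎

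**Example 1.** Suppose that there are two local minima, with $f_1=0<f_2$. In Theorem 3.1 we then have $W_1=V(2,1)$ and $W_2=V(1,2)$. By (1.4), $M=\{2\}$ exactly when
$$f_2<V_{\kappa_2}(x_2,x_1)-V_{\kappa_1}(x_2,x_1).$$
This requires $\kappa_2<\kappa_1$. The flat global minimum produces a wide step, with which the process can jump across the barrier. In the sharp minimum the step contracts, and the way back becomes more expensive.

**Example 2.** We prove Corollary 3.2. Let $r\ge2$ and $u=1/(r+1)$, and let $\lambda>0$ be small. Put $x_i=(\lambda^i,0,\dots,0)$, and let $U_i$ be the ball of radius $\lambda^{r+1}$ about $x_i$.

Take a smooth function with nondegenerate critical points and values in $[1,1+u]$, whose only local minima are the $x_i$ and which is radial near each of them. Deepen it radially inside each $U_i$, without creating critical points, so that
$$f_i=(i-1)u,\qquad\kappa_i=\lambda^{2i-1}.$$
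The second condition can be met because multiplying the Hessian by a constant divides $\kappa_i$ by that constant.

A single jump gives $V(i,i+1)\le u+\lambda/2$. For $j>i$ we have $V(i,j)\ge f_j-f_i\ge u$.

Now let $j<i$. A route from $x_i$ to $x_j$ that meets the complement of the balls costs at least $1-f_i\ge2u$. Any other route jumps from some $U_l$ with $l\ge i$ to some $U_{l'}$ with $l'<i$. This jump has length at least $\lambda^{i-1}/2$, so it costs at least $1/(8\lambda)$. Hence $V(i,j)\ge2u$.

A forest rooted at $j\ne r$ has $r-1$ arrows, one of which starts at $r$. For small $\lambda$ we conclude that
$$W_r\le(r-1)(u+\lambda/2)<ru\le W_j .$$
Thus $M=\{r\}$, and $f_r/\Delta f\ge(r-1)/(r+2)$, which exceeds $1-\varepsilon$ for large $r$. Under a small $C^2$-perturbation all the bounds used change only slightly, so the conclusion persists. ∎

The last result of this section concerns the gains of stochastic approximation. It is proved in Section 4.

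**Theorem 3.6.** *Let $f$ have exactly two local minima, with $f_1=0<f_2$. Let the steps be normal, and let the process be tuned with (1.2′). Suppose that the matrix (3.1) satisfies*
$$V(1,2)<c<V(2,1)\qquad\text{and}\qquad gc<V(1,2)-f_2 .\tag{3.5}$$
*Then $\mu_k\to\delta_{x_2}$ weakly. Almost surely, some neighbourhood of the global minimum is visited only finitely often.*

**Example 3.** Condition (3.5) can be met for every $g<1$. Use the construction of Example 2 with $r=2$, but start with $f_2=0$ and then raise $f_2$ by a small $C^2$-perturbation. The number $b=V(1,2)-f_2=V_{\kappa_1}(x_2,x_1)$ is at most $\lambda$. It stays bounded away from zero by the argument for (1.5), while $V(2,1)\ge1/2$. For small $f_2$ the interval $b+f_2<c<\min\{b/g,1/2\}$ is therefore nonempty.

## 4. Estimates for the transitions between the minima

We prove two upper bounds and one lower bound. They hold in any window, for small $T$, and for arbitrary rules subject to the stated restrictions on the width.

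**Lemma 4.1.** *There is $N$, depending only on $f$, with the following property. Let $u<u'$ and $\varepsilon>0$. Starting in $\{f\le u\}$, the process reaches $\{f\ge u'\}$ within $t$ steps with probability at most*
$$(t+1)^Ne^{-(u'-u-\varepsilon)/T}.$$

*Proof.* Choose disjoint intervals $[u_l,u_l']\subset[u,u']$, $l=1,\dots,N$, in increasing order and without critical values. One more interval than the number of critical values is enough to achieve $\theta\sum(u_l'-u_l)\ge u'-u-\varepsilon$ for some $\theta<1$.

Put $v_0=1$ and $v_l=\min\{1,e^{\theta(f-u_l')/T}\}$. By Lemma 2.1,
$$Pv_l\le v_l+v_l\mathbf 1_{\{f<u_l\}}.$$
On $\{f\le u_l\}$ we have $v_l\le e^{-\theta(u_l'-u_l)/T}v_{l-1}$.

Stop the process when $f\ge u'$, and let $m_l$ be the largest mean of $v_l$ during the $t$ steps. The two inequalities give $m_l\le(t+1)e^{-\theta(u_l'-u_l)/T}m_{l-1}$. The required probability is at most $m_N$. ∎

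*Proof of Theorem 3.3(c).* In the tuned case, Theorem 2.3 shows that $\sigma\asymp\sqrt T\gg T^{1/p}$ throughout a window, outside a negligible event. In both cases each proposal therefore falls in $\{f<\varepsilon\}$ with probability at least $c\exp(-C/\sigma^p)=e^{-o(1/T)}$. Such a proposal is accepted if the current energy is at least $\varepsilon$.

For any small $\eta>0$, the set $\{f<\varepsilon\}$ is thus visited during the last $e^{\eta/T}$ steps before $k$, with probability tending to one. Apply Lemma 4.1 at the first such visit. For small $\eta$ it gives $\mathbf P\{f(X_k)\ge2\varepsilon\}\to0$. ∎

**Lemma 4.2.** *Let the steps be normal, and let $\kappa,\kappa',\varepsilon>0$. Let $\delta$ be small enough, and let $K=K(T)$ tend to infinity slowly enough. Starting in $B_i$, the probability of reaching $\{V_\kappa(x_i,\cdot)\ge u\}$ within $K/T$ steps, with $\kappa'\le s_j\le\kappa$ on the way, is at most $e^{-(u-\varepsilon)/T}$.*

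*Proof.* Define $U(y)$ as $V_\kappa(x_i,y)$, except that moves within any one of the $\delta$-balls about the critical points are free. Then $U$ is constant on each of these balls and vanishes on $B_i$. The difference $U(y)-U(x)$ is at most the cost of a walk or a jump from $x$ to $y$. A route can be shortened to use at most one free move in each ball, so $U\ge V_\kappa(x_i,\cdot)-C\delta$.

Fix $\theta<1$. One step from $x$, with proposal $Y=x+\sigma\xi$, multiplies the mean of $e^{\theta U/T}$ by at most $1+\mathbf EZ$, where
$$Z=\min\{1,e^{-D}\}\bigl(e^{\theta(U(Y)-U(x))/T}-1\bigr)^+,\qquad D=\frac{f(Y)-f(x)}T .$$
The cost of a jump gives $Z\le e^{\theta|\xi|^2/2}$, which is integrable. We claim that $Z\to0$ in probability, uniformly in $x$ and in the permitted widths.

If $x$ is within $\delta/2$ of a critical point, then $Z=0$ unless $\sigma|\xi|\ge\delta/2$. Otherwise $|\nabla f(x)|\ge c\delta$. Then, with probability tending to one, $f$ is monotone on the segment from $x$ to $Y$ and $|D|\ge T^{-1/4}$. In that event the cost of the walk gives $Z\le\exp(-(1-\theta)T^{-1/4})$. This proves the claim.

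Hence $\mathbf EZ=o(1)$ uniformly. Stop the process when the width leaves the permitted range. The maximal inequality bounds the required probability by
$$(1+o(1))^{K/T}e^{-\theta(u-C\delta)/T}.$$
Since $V_\kappa$ is bounded, it remains to take $\theta$ close to $1$, $\delta$ small, and $K$ so that $K\cdot o(1)\to0$. ∎

**Lemma 4.3.** *Suppose that $\sigma/T\to\infty$ and $\sigma\to0$ uniformly. Let either $\kappa=0$, or $p=2$ and $\sigma^2\ge\kappa T$. For fixed $\varepsilon,\delta>0$, the process started at any $x$ reaches $B_j$ within $o(1/T)$ steps with probability at least $e^{-(V_\kappa(x,x_j)+\varepsilon)/T}$.*

*Proof.* Choose a nearly optimal route and a small $\zeta>0$. By compactness, finitely many routes serve all $x$, up to an initial error $\zeta$.

To follow a walk with unit direction $\omega$, require at each step that $|\xi-\omega/2|\le\zeta$ and that the proposal is accepted. Continue until the sum of the numbers $\sigma/2$ exceeds the length of the walk. This takes $o(1/T)$ steps, so the conditions on $\xi$ contribute a factor $e^{-o(1/T)}$ to the probability. The positions and directions are within $C\zeta+o(1)$ of those of the walk. The product of the acceptance probabilities is therefore at least $\exp(-(\text{cost}+C\zeta+o(1))/T)$.

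To follow a jump, require one proposal to fall within $\zeta$ of its endpoint and to be accepted. The normal density and the acceptance probability give a bound of the same form. Multiply these bounds and take $\zeta$ small. ∎

*Proof of Proposition 3.4.* In the tuned case we may truncate the rule so that $s\in[1/(2\Lambda),2\Lambda]$. By Theorem 2.3 this changes the process only on a negligible event.

*Upper bounds in the case of Theorem 3.3(a).* A step longer than $\delta$ is negligible, because $\sigma=o(T^{1/p})$. Without such steps, reaching distance $\rho$ from $x_i$ requires an ascent to the level $f_i+c\rho^2$, and reaching $B_j$ requires an ascent to $H_0(x_i,x_j)-C\delta$. For small $\delta$ and $\eta$, Lemma 4.1 gives (a) and the upper bound in (3.3).

*Upper bounds in the other two cases.* Take $K$ as in Lemma 4.2, with $K\le1/T$. By Lemma 2.2(a) it is negligible that the process avoids all the balls for $K/T$ consecutive steps. An exit to distance $\rho$ from $x_i$ therefore occurs within $K/T$ steps of a visit to $B_i$. Summing over the time of that visit, we obtain (a) from (1.5) and Lemma 4.2.

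Call a piece of the path from $B_l$ to another ball $B_{l'}$, with no visit to a ball in between, a *passage*. By the same argument, the probability that it starts at a given time and has $s\le\kappa$ throughout is at most
$$e^{-(V_\kappa(x_l,x_{l'})-\varepsilon')/T},\tag{4.1}$$
where $\varepsilon'$ is as small as we wish if $\delta$ is small.

Consider the case of Theorem 3.3(b). Erasing loops from a path from $B_i$ to $B_j$ leaves at most $r$ passages, in chronological order. Their costs add up to at least $V_\kappa(x_i,x_j)$. Multiply the bounds (4.1) by successive conditioning, and sum over the $O(t^r)$ choices of labels and starting times. This gives the upper bound in (3.3).

In the case of Theorem 3.1, cut the path whenever it enters a ball whose number $\kappa_l$ exceeds those of all balls visited since time $k$. There are at most $r$ pieces. On a piece that starts in $B_l$ we have $s\le\kappa_l+2\delta$, by Theorem 2.3(ii). Erase loops in each piece separately. If the piece ends in $B_{l'}$, its remaining passages have total cost at least
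$$V_{\kappa_l+2\delta}(x_l,x_{l'})\ge V_{\kappa_l}(x_l,x_{l'})-C\delta .$$
Altogether there are at most $r^2$ passages, of total cost at least $V^-(i,j)-C\delta$. The upper bound follows as before.

*Proof of (b).* Every point has a local minimum at $V_0$-cost zero. By Lemma 4.3 and (a), the following attempt succeeds from any state with probability at least $e^{-\eta/(3T)}$: reach a ball within $1/T$ steps and, in the tuned case, visit no other ball during the next $2C(\delta)/\gamma$ steps.

By (1.2) an attempt takes $e^{o(1/T)}$ steps, so the failure of all attempts during $t$ steps is negligible. A successful attempt contains a rest time. In the tuned case this holds outside a negligible event, by Theorem 2.3(ii) and Lemma 2.2(a).

*Lower bound in (3.3).* For the tuned process, $s$ changes by $o(1)$ during $1/T$ steps, because $\gamma=o(T)$. We may therefore use Lemma 4.3 with the value $\kappa_i-2\delta$ in Theorem 3.1. In Theorem 3.3(a) and (b) we use the values $0$ and $\kappa-\delta$.

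In each case the process reaches $B_j$ before time $k+1/T_k$ with probability at least $e^{-(V^+(i,j)+\varepsilon/2)/T}$. By (a), it then visits no other ball for $2t$ steps with conditional probability tending to one. By (b), the successor comes within $2t$ steps outside a negligible event, and its label is then $j$. ∎

*Proof of Theorem 3.6.* Here $c$ is the constant in (1.2′), so that $1/\gamma=e^{(gc+o(1))/T}$, and negligible probabilities are summable over $k$. Theorem 2.3 applies. So does (4.1), whose proof did not use (1.2).

By (1.4) and (3.5) we have $\kappa_1>\kappa_2$. Hence $s\le\kappa_1+\delta$ at late times, outside negligible events. Since $V_{\kappa_1}(x_2,x_1)=V(1,2)-f_2>gc$, formula (4.1) shows that a visit to $B_2$ is followed by $2C(\delta)/\gamma$ steps without a visit to $B_1$, with probability tending to one.

Take $V(1,2)<c''<c$, and open at time $k$ a window of length $e^{c''/T_k}$. Suppose that $B_2$ has not yet been visited in it. Outside a negligible event, $B_1$ is then visited at least once in every $K/T$ steps, and after the first $C(\delta)/\gamma$ steps we have $|s-\kappa_1|\le\delta$. By Lemma 4.3, each such visit leads to $B_2$ within $1/T$ steps with probability at least $e^{-(V(1,2)+\varepsilon)/T}$. So with probability tending to one the process reaches $B_2$ in the window, and then avoids $B_1$ for $2C(\delta)/\gamma$ steps.

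Suppose that the first later passage to $B_1$ starts at time $j$. By Theorem 2.3(ii) it has $s\le\kappa_2+\delta$, outside a negligible event. By (4.1) its probability is at most
$$j^{-(V(2,1)-\varepsilon)/c+o(1)},$$
which is summable for small $\varepsilon$. Thus the probability of a visit to $B_1$ after time $2k$ tends to zero, and $B_1$ is almost surely visited only finitely often.

With probability tending to one, $B_2$ is then visited during the last $K/T$ steps before time $k$. Given $\rho>0$, Lemma 4.2 and (1.5) with small $\delta$ yield $\mathbf P\{|X_k-x_2|\ge\rho\}\to0$. ∎

**Remark.** Theorem 3.3(b) gives the sharp relation between width and temperature at the scale $\sigma_k^2\sim\kappa T_k$. At this scale the condition $T_k\sigma_k^2\log(k+2)\ge C$ would require temperatures of order $(\log k)^{-1/2}$, whereas the threshold is $d(\kappa)/\log k$.

The function $d$ is nonincreasing and has two regimes. If $\nabla^2f\ge-bI$, then on a segment of length $\ell$ the energy exceeds its larger endpoint value by at most $b\ell^2/8$. Hence $H_\kappa=H_0$ and $d(\kappa)=d(0)$ for $\kappa\le4/b$, and jumps bring no advantage. For large $\kappa$ the barriers are crossed by jumps, and a single jump gives $d(\kappa)\le n/(8\kappa)$ whatever their height.

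The same observation gives a safe range for tuned normal steps. If all $\kappa_i\le4/b$, the matrix (3.1) lies between the two matrices of Lemma 1.5 for $\kappa=0$. The process of Theorem 3.1 then finds the global minimum, with critical constant $d(0)$. For a given $f$ this holds when $\alpha$ is close enough to $1$. By Corollary 3.2, no value of $\alpha$ is safe for all $f$.
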